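\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\tree}{\mathsf{T}}
\newcommand{\str}{\overline{\alpha}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Non-anticipative approximate best responses in the zero-sum optimal switching game with stochastic switching costs}}
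\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite horizon zero-sum switching game on a Brownian filtration, we ask when one non-anticipative strategy can keep a player's expected shortfall within a constant factor of that of the best response, against every opposing control. The player has $m$ modes, with switching costs $g^{i,k}$ that are continuous, square-integrable and strictly positive and obey the triangle inequality. We prove that such a factor exists, uniformly in the rewards and the initial state and with arbitrarily small additive error, if and only if for some constant $\kappa$ the Snell envelope of each $g^{i,k}\vee g^{k,i}$ is at most $\kappa g^{i,k}$. The factor is then at most $200m^5\kappa$. If an additive term proportional to the expected initial costs is allowed, the best factor valid for all such costs is exactly $m+(m-1)\kappa$.
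\end{abstract}

\noindent\textbf{MSC2020 Classification:} 91A15, 93E20, 60G40, 68W27.

\smallskip
\noindent\textbf{Key words:} optimal switching games, non-anticipative strategies, best response, Snell envelope, competitive ratio.

\section{Best responses in the zero-sum switching game}

In an optimal switching problem a controller moves a system between finitely many modes, collects a reward that depends on the current mode, and pays for each move. When two controllers with opposite interests each choose one coordinate of the mode, the problem becomes a zero-sum switching game. Such games have been treated through variational inequalities \cite{Yong,TangHou} and through systems of doubly reflected backward stochastic differential equations \cite{HuTang,DHMZ,HMM}. A variant in which the players share one set of modes is studied in \cite{HMu}.

These works concern the worst case. From a solution $\boldsymbol{Y}$ of the reflected system, Hamad\`ene, Martyr and Moriarty \cite{HMM} build a non-anticipative strategy $\overline{\alpha^*}$ which secures the amount $Y^{i,j}_s$ for player 1. At the end of their Section 3.1 they observe that $\overline{\alpha^*}$ need not be a best response to a given control of player 2, and that the best response map is in general anticipative.

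The gap can be arbitrarily large. Give each player two modes, let a switch cost player 1 two units and player 2 one unit, and let the only reward be the running reward $-\lambda\one_{\{i=j\}}$. The reflected system is solved by $Y^{i,i}_t=-\lambda(T-t)$ and $Y^{i,j}_t=\min\{0,1-\lambda(T-t)\}$ for $i\ne j$. The lower barrier is never reached, so $\overline{\alpha^*}$ never switches. If the game starts from $i=j$ and player 2 stays idle, then $\overline{\alpha^*}$ loses $\lambda T$, while the best response loses at most $2$.

This raises the question studied here: \emph{for which switching costs is there a non-anticipative strategy that is an approximate best response to all controls at once?} We measure a control by its \emph{shortfall}, the expected payoff that it loses in comparison with a player who switches for free. We ask that the shortfall of the strategy be at most $c$ times that of the best response, with $c$ independent of the rewards.

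For constant costs this is a question about task systems. Borodin, Linial and Saks \cite{BLS} proved that with $m$ states, and up to an additive constant, the best deterministic factor is $2m-1$ for every symmetric cost matrix obeying the triangle inequality, and is $O(m^2)$ without symmetry. In the symmetric case random walks also attain $2m-1$ \cite{CDRS} against the adaptive on-line adversary of \cite{BBKTW}, which is the discrete counterpart of our benchmark. Later work allows random tasks \cite{CT}, transformations of the space \cite{BBCS}, a changing set of states \cite{RLSC} and, for page migration, slowly changing distances \cite{BBKM}. We know of no result for costs that are general stochastic processes, as they are in \cite{HMM}. The classical guarantees do not extend path by path (Remark~\ref{rem:prophet}). Restarting a classical algorithm whenever the costs have moved gives an error which grows with their volatility.

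We show that, for strictly positive costs $g^{i,k}$ obeying the triangle inequality, the answer is governed by the least constant $\kappa\in[1,\infty]$ such that
\begin{equation}\label{eq:intro}
\E\bigl[g^{i,k}_\tau\vee g^{k,i}_\tau\bigm|\F_t\bigr]\le\kappa\, g^{i,k}_t\qquad\text{for all $i,k,t$ and all stopping times $\tau\in[t,T]$.}
\end{equation}
A finite factor, valid from every initial state with arbitrarily small additive error, exists if and only if $\kappa<\infty$. With an additive term proportional to the expected initial costs, the best factor over all costs satisfying \eqref{eq:intro} is $m+(m-1)\kappa$. In particular, for symmetric supermartingale costs it is $2m-1$, however volatile the costs are.

Section~\ref{sec:setup} describes the game and the shortfall. Section~\ref{sec:main} states and proves the two theorems, and ends with costs driven by a diffusion. Apart from the example above, only the model is taken from \cite{HMM}.

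\section{Probabilistic setting and notation}\label{sec:setup}

Let $\mathbb{F}=(\F_t)_{0\le t\le T}$ be the augmented filtration of a Brownian motion $B$ of dimension at least one.
\begin{itemize}
\item $\mathcal{T}_s$ is the set of stopping times with values in $[s,T]$.
\item $\mathcal{H}^2$ is the set of progressively measurable processes in $L^2(dt\otimes d\mathbb{P})$.
\item $\mathcal{S}^2$ is the set of adapted c\`adl\`ag processes $w$ with $\sup_t|w_t|\in L^2$, and $\mathcal{S}^2_c$ is its subset of continuous processes.
\end{itemize}
Inequalities between processes hold almost surely, for all times simultaneously.

\subsection{Costs, rewards, controls and strategies}

Player 1, the maximiser, has modes $\Gamma^1=\{1,\dots,m\}$ with $m\ge2$, and switching costs $g^{i,k}\in\mathcal{S}^2_c$ with $g^{i,i}=0$. These are the costs $\hat g^{i,k}$ of \cite{HMM}. We put $\|g_t\|=\max_{i,k}g^{i,k}_t$, and call $g$ \emph{symmetric} if $g^{i,k}=g^{k,i}$ for all $i,k$.

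\begin{definition}
An \emph{environment} $\env$ consists of a finite set $\Gamma^2$ of modes for player 2, an initial mode and non-negative switching costs $\check g^{j,j'}\in\mathcal{S}^2_c$ (with $\check g^{j,j}=0$) for that player, running rewards $f^{i,j}\in\mathcal{H}^2$, and terminal rewards $h^{i,j}\in L^2(\F_T)$ which satisfy
\begin{equation}\label{eq:terminal}
h^{k,j}-h^{i,j}\le g^{i,k}_T,\qquad i,k\in\Gamma^1,\ j\in\Gamma^2.
\end{equation}
\end{definition}

Fix an environment and an initial state $(s,i)\in[0,T)\times\Gamma^1$.

\begin{definition}
A \emph{control} for player 1 is a sequence $\alpha=(\sigma_n,\xi_n)_{n\ge0}$ of stopping times $s=\sigma_0\le\sigma_1\le\cdots$, almost surely equal to $T$ from some index on, and $\F_{\sigma_n}$-measurable modes $\xi_n$ with $\xi_0=i$. For $n\ge1$ we require $\sigma_n<\sigma_{n+1}$ and $\xi_n\ne\xi_{n-1}$ on $\{\sigma_n<T\}$, and $\xi_n=\xi_{n-1}$ elsewhere. The total cost $C^\alpha=\sum_{n\ge1}g^{\xi_{n-1},\xi_n}_{\sigma_n}$ must belong to $L^2$. The \emph{mode process} of $\alpha$ is given by $u_s=i$ and $u=\xi_n$ on $(\sigma_n,\sigma_{n+1}]$.
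\end{definition}

Let $\mathcal{A}$ be the set of these controls. The set $\mathcal{B}$ of controls $\beta$ for player 2, with total cost $C^\beta$ and mode process $v$, is defined in the same way.

\begin{definition}
A map $\str\colon\mathcal{B}\to\mathcal{A}$ is a \emph{non-anticipative strategy} if, whenever $\nu\in\mathcal{T}_s$ and the mode processes of $\beta$ and $\beta'$ agree on $[s,\nu]$, so do those of $\str(\beta)$ and $\str(\beta')$. The set of these strategies is denoted by $\mathscr{A}$.
\end{definition}

\subsection{Shortfall and approximate best responses}

The expected payoff of player 1 is
\[
J(\alpha,\beta)=\E\Bigl[\int_s^Tf^{u_t,v_t}_t\,dt+h^{u_T,v_T}-C^\alpha+C^\beta\Bigr].
\]
Given $\beta$, define the running and terminal losses of mode $k$ by
\[
\ell^k_t=\max_lf^{l,v_t}_t-f^{k,v_t}_t,\qquad \ell^k_*=\max_lh^{l,v_T}-h^{k,v_T}.
\]
The \emph{shortfall} of $\alpha$ and the least shortfall are
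\[
D(\alpha,\beta)=\E\Bigl[\int_s^T\ell^{u_t}_t\,dt+\ell^{u_T}_*+C^\alpha\Bigr],\qquad D^*(\beta)=\inf_{\alpha\in\mathcal{A}}D(\alpha,\beta).
\]
Since $J+D$ does not depend on $\alpha$, the best responses to $\beta$ are the minimisers of $D(\cdot,\beta)$. The control that never switches shows that $\sup_\beta D^*(\beta)<\infty$.

\begin{definition}
For $c\ge1$ let
\[
R^i_s(c;\env)=\inf_{\str\in\mathscr{A}}\,\sup_{\beta\in\mathcal{B}}\bigl\{D(\str(\beta),\beta)-c\,D^*(\beta)\bigr\}.
\]
The \emph{price of non-anticipativity} $c^*(g)\in[1,\infty]$ is the infimum of those $c\ge1$ for which $R^i_s(c;\env)\le0$ for all $(s,i)$ and all $\env$.
\end{definition}

Thus $R^i_s(c;\env)\le0$ means that for each $\varepsilon>0$ a single strategy satisfies $D(\str(\beta),\beta)\le cD^*(\beta)+\varepsilon$ for all $\beta$. The costs $\check g$ do not enter $D$. In the environments constructed below one may take $\check g^{j,j'}_t=m|\Gamma^2|\,\|g_t\|$ for $j\ne j'$, which gives the non-free loop property of \cite{HMM}.

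\subsection{Assumptions}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $g^{i,k}>0$ for $i\ne k$, and $g^{i,k}\le g^{i,l}+g^{l,k}$ for all $i,l,k$.
\end{assumption}

Unlike \cite{HMM}, we exclude zero costs and allow equality in the triangle inequality. Consider the Snell envelopes
\[
S^{i,k}_t=\esssup_{\tau\in\mathcal{T}_t}\E\bigl[g^{i,k}_\tau\vee g^{k,i}_\tau\bigm|\F_t\bigr].
\]
The process $S^{i,k}$ is the least supermartingale above $g^{i,k}\vee g^{k,i}$, and on a Brownian filtration it belongs to $\mathcal{S}^2_c$ \cite{EKPPQ}. Minimality gives $S^{i,k}\le S^{i,l}+S^{l,k}$, so $S_t$ is a metric on $\Gamma^1$.

\begin{definition}
Let $\kappa(g)\in[1,\infty]$ be the least $\kappa$ such that $S^{i,k}\le\kappa g^{i,k}$ for all $i\ne k$.
\end{definition}

In particular, $\kappa(g)=1$ exactly when the costs are symmetric supermartingales.

\section{The price of non-anticipativity}\label{sec:main}

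\begin{theorem}\label{thm:criterion}
Under Assumption~\ref{ass}, $c^*(g)$ is finite if and only if $\kappa(g)$ is finite. More precisely:
\begin{enumerate}[(i)]
\item \emph{Sufficiency:} $c^*(g)\le200\,m^5\kappa(g)$.
\item \emph{Necessity:} $\kappa(g)\le c^*(g)+4c^*(g)^3$, and $\kappa(g)\le c^*(g)$ if $g$ is symmetric.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
For costs satisfying Assumption~\ref{ass} and $1\le\kappa<\infty$, the following hold.
\begin{enumerate}[(i)]
\item \emph{Upper bound:} there is a constant $A_m$, depending only on $m$, such that if $\kappa(g)\le\kappa$ then for all $(s,i)$ and $\env$,
\[
R^i_s\bigl(m+(m-1)\kappa;\env\bigr)\le A_m\,\kappa\,\E\|g_s\|.
\]
\item \emph{Sharpness over the class:} if $c<m+(m-1)\kappa$ and $A<\infty$, there are deterministic symmetric costs with $\kappa(g)\le\kappa$ and $\|g_0\|=1$, and an environment, such that $R^i_0(c;\env)>A$.
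\item \emph{Lower bound for each symmetric cost:} if $g$ is symmetric and $c<2m-1$, then $\sup_\env R^i_s(c;\env)=\infty$ for all $(s,i)$.
\end{enumerate}
\end{theorem}

By (i) and (iii), once an additive constant independent of the environment is allowed, $2m-1$ is the exact factor for each family of symmetric supermartingale costs. Two quantities are left undetermined. The worst value of $c^*(g)$ over such families is only shown to lie between $2m-1$ and $200m^5$. Also, the constant $A_m$ from our proof is at least factorial in $m$, and we do not know how small it can be made.

\begin{remark}\label{rem:prophet}
The best response knows the control $\beta$ but not the future of $B$, and this is essential. Let $m=2$ and $g^{1,2}_t=g^{2,1}_t=G_t=\exp(\sigma B^1_t-\sigma^2t/2)$, so that $\kappa(g)=1$. Start from $(0,1)$ and split $[0,T]$ into $2n$ equal intervals. On each even-numbered interval charge a total loss $\Lambda$, alternately to mode 1 and to mode 2. A control with fewer than $n$ switches loses at least $\Lambda$, so optional stopping gives $D^*\ge n-\E(nG_T-\Lambda)^+$. A player who foresees $B$ can switch at the cheaper end of each odd-numbered interval, at expected total cost $n\,\E[1\wedge G_{T/2n}]$. Taking $n$, $\sigma$ and $\Lambda$ large in this order shows that no bound like Theorem~\ref{thm:sharp}(i) holds against that player.
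\end{remark}

\subsection{A verification lemma}

Our strategies are finite automata, with a state space $\mathcal{Z}$ and a map $\iota\colon\mathcal{Z}\to\Gamma^1$ giving the mode played in each state. As in \cite{CDRS}, they move at random at a speed proportional to the current loss, and they are analysed by a potential. The new requirement is that the potential be a supermartingale. By a \emph{rate} we mean a non-negative progressively measurable process whose paths are almost surely bounded.

\begin{lemma}\label{lem:verification}
Let $c\ge1$. Suppose that on $[s,T]$ there are supermartingales $\Phi^{z,k}\in\mathcal{S}^2$ and rates $x^{z,z'}$ such that, for all $z\in\mathcal{Z}$ and $k,k'\in\Gamma^1$,
\begin{gather}
\Phi^{z,k}\ge S^{\iota(z),k},\label{V1}\\
\Phi^{z,k}\le\Phi^{z,k'}+c\,g^{k',k},\label{V2}\\
1+\sum_{z'\ne z}x^{z,z'}\bigl(S^{\iota(z),\iota(z')}+\Phi^{z',k}-\Phi^{z,k}\bigr)\le c\,\one_{\{\iota(z)=k\}}.\label{V3}
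\end{gather}
If $\iota(z_0)=i$, then $R^i_s(c;\env)\le\E\,\Phi^{z_0,i}_s$ for every environment.
\end{lemma}

\begin{proof}
\emph{The strategy.} Fix $N\ge1$ and $\delta>0$, and let $\beta\in\mathcal{B}$. Put $\rho_0=s$. Given $(\rho_n,z_n)$ with $n<N$, define for $t\ge\rho_n$
\[
p^z_t=\int_{\rho_n}^tx^{z_n,z}_r\,\ell^{\iota(z_n)}_r\,dr\quad(z\ne z_n),\qquad p^{z_n}_t=1-\sum_{z\ne z_n}p^z_t,
\]
and set
\[
\tau_n=\inf\{t\ge\rho_n: p^{z_n}_t=0\}\wedge T,\qquad\rho_{n+1}=(\tau_n+\delta)\wedge T.
\]
The event $\{\rho_{n+1}<T\}$ belongs to $\F_{\tau_n}$. On it, draw $z_{n+1}$ from the probability vector $p_{\tau_n}$ by a quantile transform of $B^1_{\tau_n+\delta}-B^1_{\tau_n}$. Elsewhere put $z_{n+1}=z_n$.

Let $\str(\beta)$ be the control with mode $\iota(z_n)$ on $(\rho_n,\rho_{n+1}]$ for $n<N$, and $\iota(z_N)$ on $(\rho_N,T]$. It makes at most $N$ switches, so it belongs to $\mathcal{A}$. For each $\omega$, its mode on $[s,t]$ depends on $\beta$ only through $v$ on $[s,t]$. Hence $\str\in\mathscr{A}$.

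\emph{The comparison control.} Let $\alpha\in\mathcal{A}$. Write $k_t$ for the right-continuous version of its mode, with $k_{s-}=i$. Let $L_t$ be its running loss plus its switching costs over $[s,t]$. Put
\[
X^{z,z'}_t=S^{\iota(z),\iota(z')}_t+\Phi^{z',k_t}_t.
\]
For fixed $k$, the supermartingale $S^{\iota(z),\iota(z')}+\Phi^{z',k}$ is in $\mathcal{S}^2$. Its Doob--Meyer martingale $M^{z,z',k}$ is therefore square-integrable \cite[Ch.~VII]{DM}, and it is continuous because the filtration is Brownian. Let
\[
M^{z,z'}_t=\sum_k\int_s^t\one_{\{k_{r-}=k\}}\,dM^{z,z',k}_r,\qquad Q=\sum_{z,z',k}\langle M^{z,z',k}\rangle.
\]
Applying \eqref{V2} at each switch of $\alpha$ shows that
\begin{equation}\label{eq:decreasing}
X^{z,z'}-M^{z,z'}-cL\ \text{ is non-increasing},\qquad X^{z_0,z_0}_s\le\Phi^{z_0,i}_s+cL_s.
\end{equation}
Define $V_n=X^{z_n,z_n}_{\rho_n}$ on $\{\rho_n<T\}$ and $V_n=S^{\iota(z_n),k_T}_T$ on $\{\rho_n=T\}$.

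\emph{One stage.} Let $n<N$. On $\{\rho_n=T\}$ nothing is paid and $V_{n+1}=V_n$, so we work on $\{\rho_n<T\}$. On $[\rho_n,\tau_n]$ the vector $p$ is a probability vector, and \eqref{V3} gives
\[
\sum_zX^{z_n,z}_t\,dp^z_t\le\bigl(c\one_{\{\iota(z_n)=k_t\}}-1\bigr)\ell^{\iota(z_n)}_t\,dt\le\bigl(c\,\ell^{k_t}_t-\ell^{\iota(z_n)}_t\bigr)dt.
\]
Note that \eqref{eq:decreasing} remains true with $L$ replaced by its switching cost part. Integration by parts then yields
\begin{equation}\label{eq:wait}
\int_{\rho_n}^{\tau_n}\ell^{\iota(z_n)}_t\,dt+\sum_zp^z_{\tau_n}X^{z_n,z}_{\tau_n}\le V_n+c(L_{\tau_n}-L_{\rho_n})+\sum_z\int_{\rho_n}^{\tau_n}p^z_t\,dM^{z_n,z}_t.
\end{equation}
Let $q^z=\one_{\{z_{n+1}=z\}}$ on $\{\rho_{n+1}<T\}$ and $q^z=p^z_{\tau_n}$ elsewhere, so that $\E[q^z|\F_{\tau_n}]=p^z_{\tau_n}$. Then
\begin{equation}\label{eq:toss}
\begin{split}
S^{\iota(z_n),\iota(z_{n+1})}_{\rho_{n+1}}+V_{n+1}&\le\sum_zq^zX^{z_n,z}_{\rho_{n+1}}\\
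&\le\sum_zq^zX^{z_n,z}_{\tau_n}+c(L_{\rho_{n+1}}-L_{\tau_n})+\sum_z\bigl|M^{z_n,z}_{\rho_{n+1}}-M^{z_n,z}_{\tau_n}\bigr|.
\end{split}
\end{equation}
The first inequality is an equality on $\{\rho_{n+1}<T\}$, and follows elsewhere from \eqref{V1} and the triangle inequality. The second comes from \eqref{eq:decreasing}. By the It\^o isometry, the last sum has expectation at most $|\mathcal{Z}|(\E\osc_\delta Q)^{1/2}$, where $\osc_\delta$ denotes the largest increment over an interval of length at most $\delta$.

\emph{Summation.} Take expectations in \eqref{eq:wait} and \eqref{eq:toss} and sum over $n<N$. For the remaining time, \eqref{V1} and \eqref{eq:decreasing} give
\[
\E\,S^{\iota(z_N),k_T}_T\le\E\bigl[V_N+c(L_T-L_{\rho_N})\bigr],
\]
while \eqref{eq:terminal} gives $\ell_*^{\iota(z_N)}\le\ell_*^{k_T}+S^{\iota(z_N),k_T}_T$. Since $g\le S$, only the running losses on the intervals $(\tau_n,\rho_{n+1}]$ and $(\rho_N,T]$ are still unaccounted for. They are bounded by the increments of $\Lambda_t=2\int_s^t\max_{k,j}|f^{k,j}_r|\,dr$. Moreover, $\rho_N<T$ implies $\bar x\Lambda_T\ge N$, where $\bar x=\sup_t\sum_{z\ne z'}x^{z,z'}_t$. Therefore
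\begin{multline*}
D(\str(\beta),\beta)\le c\,D(\alpha,\beta)+\E\,\Phi^{z_0,i}_s\\
+\E\bigl[\Lambda_T\one_{\{\bar x\Lambda_T\ge N\}}\bigr]+N\,\E\osc_\delta\Lambda+N|\mathcal{Z}|(\E\osc_\delta Q)^{1/2}.
\end{multline*}
The second line depends on neither $\alpha$ nor $\beta$. By dominated convergence it is arbitrarily small when first $N$ is large and then $\delta$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}

Sums and minima of supermartingales are supermartingales. Hence, for non-empty $U\subset\Gamma^1$, so are $S^{U,k}=\min_{l\in U}S^{l,k}$ and the length $\mst(U)$ of a minimum spanning tree of $U$ in the metric $S$.

We first treat a fixed set $U$ by a walk on a spanning tree, whose hitting costs are linear in $S$. The tree is repaired by an edge exchange rule like that of Imase and Waxman \cite{IW}, and the length saved pays for the repair.

\begin{lemma}\label{lem:tree}
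For each non-empty $U\subset\Gamma^1$ there are supermartingales $\Psi^{i,k}_U\in\mathcal{S}^2$ and rates $x^{i,l}_U$ such that, for $i,k,k'\in U$,
\begin{gather}
S^{i,k}\le\Psi^{i,k}_U\le15m^2\mst(U),\qquad\Psi^{i,k}_U\le\Psi^{i,k'}_U+6m^2S^{k',k},\label{T1}\\
1+\sum_{l\in U\setminus\{i\}}x^{i,l}_U\bigl(S^{i,l}+\Psi^{l,k}_U-\Psi^{i,k}_U\bigr)\le3m\,\one_{\{i=k\}}.\label{T2}
\end{gather}
\end{lemma}

\begin{proof}
Call a spanning tree $\tree$ of $U$ \emph{stable} at time $t$ if $S^e_t<2S^{k,l}_t$ whenever the edge $e$ lies on the path in $\tree$ between $k$ and $l$. A minimum spanning tree is stable. The length $|\tree|$ of any stable tree satisfies
\begin{equation}\label{eq:mst}
|\tree|\le2\mst(U).
\end{equation}
Indeed, two points at distance at most $r$ are joined in $\tree$ by edges shorter than $2r$. So deleting from $\tree$ the edges longer than $2r$ leaves no more components than deleting from a minimum spanning tree the edges longer than $r$. Integrating the two numbers of deleted edges over $r>0$ gives \eqref{eq:mst}.

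Start with a minimum spanning tree at time $s$, and keep the current tree until it ceases to be stable. At that time choose a pair $k,l$ violating the condition, remove the longest edge $e$ of the path between them, and insert the edge $\{k,l\}$. Ties are broken in a fixed order. This exchange shortens the tree by at least $S^e/2$. Repeat it until the tree is stable again.

By continuity and positivity, $[s,T]$ splits almost surely into finitely many intervals on which every distance stays within a factor $1.1$ of its value at the left endpoint. On such an interval each exchange also shortens the tree in the metric frozen at the left endpoint, so no tree is repeated. Thus there are finitely many exchanges, and we obtain an adapted right-continuous process $\tree_t$ of stable trees.

For $e\in\tree_t$, let $n_e(i)$ be the number of vertices on the same side of $e$ as $i$. Writing $[i,k]$ for the path in $\tree_t$, define
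\[
H^{i,k}=\sum_{e\in[i,k]}\bigl(3n_e(i)-1\bigr)S^e,\qquad\Psi^{i,k}_U=H^{i,k}+6m^2|\tree|,\qquad x^{i,l}_U=\frac{\one_{\{\{i,l\}\in\tree\}}}{S^{i,l}}.
\]
We have $S^{i,k}\le H^{i,k}\le3m|\tree|$. Each edge of $[i,k]$ occurs with the same orientation in $[i,k']$ or in $[k',k]$, so $H^{i,k}\le H^{i,k'}+H^{k',k}$. Stability gives $H^{k',k}\le6m^2S^{k',k}$. Together with \eqref{eq:mst} and $m\ge2$, this proves \eqref{T1}.

For a neighbour $l$ of $i$, let $n_l$ be the size of the branch at $i$ containing $l$. The term indexed by $l$ in \eqref{T2} equals $3n_l$ if $k$ is outside this branch, and $3n_l-(3|U|-2)$ if $k$ is inside. Since $\sum_ln_l=|U|-1$, the left side of \eqref{T2} equals $(3|U|-2)\one_{\{i=k\}}$.

It remains to prove the supermartingale property. In an exchange, an edge outside the cycle formed by the path and $\{k,l\}$ induces the same partition of $U$ before and after. The edges of the cycle have length at most $S^e$. So each value of $H$ increases by at most $3m^2S^e$, while $6m^2|\tree|$ decreases by at least this amount. Between exchange times, $\Psi^{i,k}_U$ is a linear combination of distances with fixed non-negative coefficients. It is therefore a supermartingale when stopped at the $n$th exchange time. The bound \eqref{T1} allows us to let $n\to\infty$.
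\end{proof}

The term $6m^2|\tree|$ would produce an additive error. We remove it by starting from $U=\{i\}$ and admitting further modes slowly.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(i)]
Assume $\kappa(g)<\infty$. Extend $\Psi_U^{i,k}$ to all $k\in\Gamma^1$ by
\[
\Psi^{i,k}_U=\min_{k'\in U}\bigl\{\Psi^{i,k'}_U+6m^2S^{k',k}\bigr\}.
\]
By \eqref{T1} this changes nothing for $k\in U$. The extension is a supermartingale, dominates $S^{i,k}$, is $6m^2$-Lipschitz in $k$ for the metric $S$, and satisfies
\begin{equation}\label{eq:ext}
0\le\Psi^{i,k}_U-6m^2S^{U,k}\le15m^2\mst(U).
\end{equation}
For $k\notin U$ the left side of \eqref{T2} is at most $3m$. To see this, use the minimiser $k'$ for $\Psi^{i,k}_U$ to bound each $\Psi^{l,k}_U$ from above.

Let $\mathcal{Z}=\{(U,i):i\in U\subset\Gamma^1\}$ and $\iota(U,i)=i$, and define the supermartingales
\[
\Phi^{(U,i),k}=2\Psi^{i,k}_U+30m^2(m-|U|)\mst(U)+180m^5S^{U,k}.
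\]
They satisfy \eqref{V1}. Their Lipschitz constant in $k$ for $S$ is at most $12m^2+180m^5\le200m^5$, so \eqref{V2} holds with $c=200m^5\kappa(g)$.

There are two kinds of transition from $(U,i)$. The first leads to $(U,l)$, for $l\in U\setminus\{i\}$, at rate $x^{i,l}_U$. By \eqref{T2} and its extension, these contribute at most
\[
-2+6m\one_{\{i=k\}}+6m\one_{\{k\notin U\}}
\]
to the sum in \eqref{V3}. The second leads to $(U',i)$, where $U'=U\cup\{l\}$ and $l\notin U$, at rate $1/(30m^4S^{U,l})$. Since $S^{U',k}\le S^{U,k}$, \eqref{eq:ext} gives $\Psi^{i,k}_{U'}-\Psi^{i,k}_U\le15m^2\mst(U')$. Also $\mst(U')\le\mst(U)+S^{U,l}$. Hence
\begin{align*}
\Phi^{(U',i),k}-\Phi^{(U,i),k}&\le30m^2(m-|U|)\bigl(\mst(U')-\mst(U)\bigr)-180m^5S^{U,l}\one_{\{l=k\}}\\
&\le\bigl(30m^3-180m^5\one_{\{l=k\}}\bigr)S^{U,l}.
\end{align*}
Transitions of the second kind therefore contribute at most $1-6m\one_{\{k\notin U\}}$. In total, the left side of \eqref{V3} is at most $6m\one_{\{i=k\}}$. As $\Phi^{(\{i\},i),i}=0$, Lemma~\ref{lem:verification} gives $R^i_s(c;\env)\le0$.
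\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(ii)]
Let $c^*(g)<c<\infty$, $s<T$ and $i\ne k$. For small $\delta>0$ consider the environment with $\Gamma^2=\{0,1,\dots,m\}$, initial mode $0$, $h=0$, $f^{l,0}=0$ and $f^{l,j}=-2\delta^{-2}\one_{\{l\ne j\}}$ for $j\ge1$. For $\varepsilon>0$ choose $\str$, starting from $(s,i)$, with
\begin{equation}\label{eq:eps}
D(\str(\beta),\beta)\le cD^*(\beta)+\varepsilon\qquad\text{for all }\beta.
\end{equation}
For a stopping time $\tau\le T-\delta$, give each arc $(l,l')$ the length $\min_{\tau\le t\le\tau+\delta}g^{l,l'}_t$. Let $Z^{i,k}_{\tau,\delta}$ be the smaller of $1/\delta$ and the length of a shortest path from $i$ to $k$. By Assumption~\ref{ass} and continuity, $Z^{i,k}_{\tau,\delta}\uparrow g^{i,k}_\tau$ as $\delta\downarrow0$.

\emph{Growth of the costs.} Let $F\in\F_s$, and let $\tau\in\mathcal{T}_s$ be bounded away from $T$. Let $\beta^0$ never switch, and let $\beta^1$ make a single switch, to $k$ at time $\tau$ on $F$. Then $D^*(\beta^0)=0$. Switching to $k$ at time $s$ on $F$ shows that $D^*(\beta^1)\le\E[\one_Fg^{i,k}_s]$.

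Let $N_\varepsilon$ be the event that $\str(\beta^0)$ ever switches. By \eqref{eq:eps} and the positivity of the costs, $\mathbb{P}(N_\varepsilon)\to0$ as $\varepsilon\to0$. On $F\setminus N_\varepsilon$, non-anticipativity puts $\str(\beta^1)$ in mode $i$ at time $\tau$. It then either reaches $k$ by time $\tau+\delta$ or loses $2/\delta$. So
\[
\E\bigl[\one_{F\setminus N_\varepsilon}Z^{i,k}_{\tau,\delta}\bigr]\le c\,\E[\one_Fg^{i,k}_s]+\varepsilon.
\]
Letting $\varepsilon\to0$ and then $\delta\to0$, we obtain
\begin{equation}\label{eq:growth}
\E[g^{i,k}_\tau|\F_s]\le c\,g^{i,k}_s.
\end{equation}
Dominated convergence extends this to all $\tau\in\mathcal{T}_s$. Since $S$ and $g$ are continuous, the symmetric case follows.

\emph{Asymmetry of the costs.} Let $K>4c^2$ and $n\ge1$, and put
\[
F=\{Kg^{i,k}_s\le g^{k,i}_s,\ g^{i,k}_s\le n\},\qquad\mu=\E[\one_Fg^{i,k}_s],\qquad\rho=s+c\delta^2g^{i,k}_s\one_F.
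\]
For small $\delta$ we have $\rho\le s+\delta/2$. Let $\beta^2$ and $\beta^3$ stay in mode $0$ outside $F$. On $F$ both use mode $k$ during $(s,\rho]$, after which $\beta^2$ uses mode $0$ and $\beta^3$ uses mode $i$. Switching at once on $F$ gives $D^*(\beta^2)\le\mu$, and never switching gives $D^*(\beta^3)\le2c\mu$.

The two responses agree on $[s,\rho]$. Let $G$ be the part of $F$ where they visit $k$ during this interval. On $F\setminus G$ the response to $\beta^2$ loses $2cg^{i,k}_s$, so \eqref{eq:eps} gives $\E[\one_Gg^{i,k}_s]\ge\mu/2-\varepsilon$. On $G$ the response to $\beta^3$ either returns from $k$ to $i$ by time $s+\delta$ or loses at least $1/\delta$, so $\E[\one_GZ^{k,i}_{s,\delta}]\le2c^2\mu+\varepsilon$. Thus
\[
K(\mu/2-\varepsilon)\le\E[\one_Gg^{k,i}_s]\le2c^2\mu+\varepsilon+\E\bigl[g^{k,i}_s-Z^{k,i}_{s,\delta}\bigr].
\]
Letting $\varepsilon,\delta\to0$ forces $\mu=0$. Hence $g^{k,i}_s\le4c^2g^{i,k}_s$. Applying \eqref{eq:growth} in both directions gives
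\[
S^{i,k}_s\le c(g^{i,k}_s+g^{k,i}_s)\le(c+4c^3)g^{i,k}_s,
\]
and continuity extends this to all times simultaneously.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

For a metric $d$ on $\Gamma^1$ let $\Lip(d)=\{w\in\mathbb{R}^m:w^k-w^l\le d^{k,l}\text{ for all }k,l\}$. The algorithm of \cite{BLS} stores a point of $\Lip(d)$, now called a work function. Here the polyhedron $\Lip(S_t)$ moves at random, and projecting onto it would create reflection terms that the opponent can influence. Instead we replace the work function by a randomly drawn vertex, and let that vertex move with the polyhedron. The next lemma shows that a single supermartingale compensates for the motion of all vertices.

Let $\mathcal{C}$ be the class of functions of $d$ that are minima of finitely many linear forms with non-negative coefficients. It is closed under sums, minima and multiplication by non-negative constants. If $F\in\mathcal{C}$, then $F(S)$ is a non-negative supermartingale in $\mathcal{S}^2_c$.

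\begin{lemma}\label{lem:vertices}
There are a finite set $\Pi$, continuous maps $d\mapsto w_\pi(d)$ for $\pi\in\Pi$, and a function $\Theta\in\mathcal{C}$, all depending only on $m$, such that:
\begin{enumerate}[(i)]
\item for every metric $d$, the convex hull of the points $w_\pi(d)$ is $\{w\in\Lip(d):w^1=0\}$;
\item $\Theta+w^k_\pi$ and $\Theta-w^k_\pi$ belong to $\mathcal{C}$ for all $\pi$ and $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
An element $\pi$ consists of an ordering $k_1=1,k_2,\dots,k_m$ of $\Gamma^1$ and a sign for each $n\ge2$. Put $w^1_\pi=0$ and, according to the $n$th sign,
\[
w^{k_n}_\pi=\min_{r<n}\bigl\{w^{k_r}_\pi+d^{k_r,k_n}\bigr\}\qquad\text{or}\qquad w^{k_n}_\pi=\max_{r<n}\bigl\{w^{k_r}_\pi-d^{k_r,k_n}\bigr\}.
\]
These are the largest and smallest $1$-Lipschitz extensions to one more point \cite{McShane}, so $w_\pi(d)\in\Lip(d)$.

Conversely, let $w$ be an extreme point of the compact polytope in (i). The graph of pairs with $|w^k-w^l|=d^{k,l}$ is connected, since otherwise $w$ could be shifted slightly up and down on a component not containing $1$. Order $\Gamma^1$, starting from $1$, so that each later point is adjacent in this graph to an earlier one. Each $w^{k_n}$ then equals the minimum or the maximum above, so $w=w_\pi(d)$ for some $\pi$. This proves (i).

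The vector space $\mathcal{C}-\mathcal{C}$ is closed under minima, and hence under maxima, because
\[
\min\{a-b,a'-b'\}=\min\{a+b',a'+b\}-(b+b').
\]
By induction, $w^k_\pi=a^k_\pi-b^k_\pi$ with $a^k_\pi,b^k_\pi\in\mathcal{C}$. Then $\Theta=\sum_{\pi,k}(a^k_\pi+b^k_\pi)$ satisfies (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Fix $\varepsilon\in(0,1]$. Put $c=m+(m-1)(1+\varepsilon)\kappa$, $b=1+\varepsilon+1/\kappa$ and
\[
\phi(w,i,k)=\frac c\kappa\,w^k+(1+\varepsilon)w^i-b\sum_lw^l.
\]
Since $c/\kappa+1+\varepsilon=mb$, adding a constant to $w$ does not change $\phi$. The absolute values of its coefficients sum to at most $2mb\le6m$. Let $\mathcal{Z}=\Pi\times\Gamma^1$, $\iota(\pi,i)=i$ and
\[
\Phi^{(\pi,i),k}=\phi\bigl(w_\pi(S),i,k\bigr)+6m\,\Theta(S)+\sum_{l<l'}S^{l,l'}.
\]
By Lemma~\ref{lem:vertices}(ii), the first two terms together are a function in $\mathcal{C}$ evaluated at $S$. So $\Phi^{(\pi,i),k}$ is a supermartingale in $\mathcal{S}^2$ satisfying \eqref{V1}. Condition \eqref{V2} holds because $w_\pi(S)\in\Lip(S)$ and $S\le\kappa g$. Since $|w^k_\pi|\le\Theta$, there is a constant $A_m$, depending only on $m$, with $\Phi^{(\pi,i),k}_s\le A_m\|S_s\|\le A_m\kappa\|g_s\|$.

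We now define the rates out of $(\pi,i)$ at time $t$. Write $w=w_\pi(S_t)$. Following \cite{BLS}, let $l$ be the first minimiser of $w^l+S^{l,i}_t$ over $l\ne i$, and let $w'$ be obtained by raising $w^i$ by
\[
\Delta=w^l+S^{l,i}_t-w^i\ge0.
\]
Then $w'\in\Lip(S_t)$. By Lemma~\ref{lem:vertices}(i), up to an additive constant, $w'=\sum_{\pi'}\lambda_{\pi'}w_{\pi'}(S_t)$ for a probability vector $\lambda$. We make $\lambda$ a Borel function of $S_t$ by using barycentric coordinates in the first affinely independent subfamily that admits such a representation. Put
\[
y=\Delta/\kappa+\varepsilon S^{i,l}_t,\qquad x^{(\pi,i),(\pi',l)}_t=\lambda_{\pi'}/y,
\]
and set all other rates out of $(\pi,i)$ to zero. Their paths are bounded, since $y\ge\varepsilon\min_{k\ne k'}S^{k,k'}_t$. As $\phi$ is linear in $w$, the left side of \eqref{V3}, multiplied by $y$, equals
\begin{align*}
y+S^{i,l}_t+\phi(w',l,k)-\phi(w,i,k)&=y+S^{i,l}_t+\frac{c\Delta}\kappa\one_{\{k=i\}}+(1+\varepsilon)(\Delta-S^{i,l}_t)-b\Delta\\
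&=\frac{c\Delta}\kappa\one_{\{k=i\}}\le cy\,\one_{\{k=i\}}.
\end{align*}
Lemma~\ref{lem:verification} gives $R^i_s(c;\env)\le A_m\kappa\,\E\|g_s\|$. Finally,
\[
R^i_s\bigl(m+(m-1)\kappa;\env\bigr)\le R^i_s(c;\env)+\varepsilon(m-1)\kappa\sup_\beta D^*(\beta),
\]
and we let $\varepsilon\to0$.
\end{proof}

For the lower bounds, player 2 follows a \emph{rule}. On each interval $(r,r']$ of a finite deterministic grid, the rule prescribes a mode as a measurable function of the mode process of player 1 on $[s,r]$. For every $\str\in\mathscr{A}$ there is a control $\beta$ which follows the rule against $\str(\beta)$. Indeed, once $\beta$ is defined on $[s,r]$, non-anticipativity determines the response on $[s,r]$, and the rule extends $\beta$ to $[s,r']$. This control makes boundedly many switches, so it belongs to $\mathcal{B}$.

Below, $u$ is the mode process of $\str(\beta)$. We bound $D^*(\beta)$ by averaging over several controls, a device from \cite{MMS}. Part (iii) is the classical lower bound of \cite{BLS}, localised in time. In part (ii) the comparison controls know when player 2 will attack, and move beforehand while switching is cheap.

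\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Put $c_0=m+(m-1)\kappa$. Choose $\eta\in(0,1)$ with $c(1+\eta)<c_0$, and an integer $M\ge\kappa/\eta^2$. Let $t_n=nT/N$, and let $[a_n,b_n]$ be the middle third of $[t_n,t_{n+1}]$. For $k\ne l$ take $g^{k,l}_t=\gamma(t)$, where $\gamma\colon[0,T]\to[1,\kappa]$ is continuous, equals $1$ at each $t_n$, and equals $\kappa$ on each $[a_n,b_n]$. Then $\kappa(g)\le\kappa$ and $\|g_0\|=1$.

Split each $(a_n,b_n]$ into $M$ equal cells. Let $\Gamma^2=\{0,1,\dots,m\}$ with initial mode $0$, and let $h=0$ and $f^{k,j}=-\lambda\one_{\{k=j\}}$, where $\lambda$ times the length of a cell is $\eta$.

Fix $\str$. For $\theta\in\{0,1\}^N$ let $\beta^\theta$ follow this rule: on a cell $(r,r']$ of $(a_n,b_n]$ use mode $u_{t_n}$ if $\theta_n=1$ and $u$ is constant on $[t_n,r]$; at all other times use mode $0$.

We compare with $2m-1$ controls, which take their positions at time $0$. Of these, $m$ are \emph{fixed}, one in each mode, and have weight $1$. The other $m-1$ are \emph{mobile} and have weight $\kappa$. They occupy distinct modes, initially those other than $i$. At each $t_n$ with $\theta_n=1$, the mobile control in mode $u_{t_n}$, if there is one, moves at cost $1$ to the mode that has no mobile control. For each $\theta$ these controls belong to $\mathcal{A}$, and the mobile ones suffer no running loss.

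Let $D_n$ be the running loss plus the switching costs of $\str(\beta^\theta)$ in $[t_n,t_{n+1})$. Let $D'_n$ be the weighted sum of the same quantities for the comparison controls, without their initial moves. Let $P_n$ be the event that $u$ is not constant on $[t_n,a_n]$. If $\theta_n=0$, then $D'_n=0$. If $\theta_n=1$ and $P_n$ fails, there are two cases.
\begin{itemize}
\item If $u$ is constant on $[t_n,b_n]$, then $D_n\ge M\eta\ge\kappa/\eta$ and $D'_n\le\kappa+M\eta\le(1+\eta)D_n$.
\item Otherwise player 1 pays $\kappa$ for a switch, and suffers the full loss in all penalised cells but the last. Then $D_n\ge\kappa$ and $D'_n\le D_n+\eta\le(1+\eta)D_n$.
\end{itemize}
On $P_n$ no cell of $(a_n,b_n]$ is penalised, so $D'_n\le\kappa\theta_n$, while $D_n\ge1$.

Now let the $\theta_n$ be independent Bernoulli variables with mean $1/\kappa$, independent of $B$, and write $\overline\E$ for the joint expectation. By non-anticipativity, $P_n$ depends on $\theta$ only through $\theta_0,\dots,\theta_{n-1}$. Hence
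\[
\overline\E[D'_n\one_{P_n}]\le\overline\E[\one_{P_n}]\le\overline\E[D_n\one_{P_n}].
\]
Altogether $\overline\E D'_n\le(1+\eta)\overline\E D_n$, and in every case $D_n\ge\theta_n$. Since $c_0D^*(\beta^\theta)\le c_0+\E\sum_nD'_n$ for each $\theta$, we conclude that
\[
\max_\theta\bigl\{D(\str(\beta^\theta),\beta^\theta)-cD^*(\beta^\theta)\bigr\}\ge\Bigl(1-\frac{c(1+\eta)}{c_0}\Bigr)\frac N\kappa-c.
\]
The right side does not depend on $\str$, and exceeds $A$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iii)]
Let $\eta\in(0,1)$ and $a=\min_{k\ne l}g^{k,l}_s$. Let $\rho>s$ be the first time at which some ratio $g^{k,l}_t/g^{k,l}_s$ leaves $(1-\eta,1+\eta)$, or $T$ if there is none. Put $\delta=(T-s)/N$, $t_n=s+n\delta$ and $\nu=\lfloor(\rho-s)/\delta\rfloor$. Take $\Gamma^2=\Gamma^1$ with initial mode $i$, $h=0$ and
\[
f^{k,j}_t=-(\eta a/\delta)\one_{\{k=j,\ s\le t\le\rho\}}.
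\]
Given $\str$, let $\beta$ use mode $I_n=u_{t_n}$ on $(t_n,t_{n+1}]$, and set $\Xi=\sum_{n<\nu}(\eta a+g^{I_n,I_{n+1}}_s)$.

In step $n<\nu$, player 1 either stays in $I_n$ and loses $\eta a$, or switches and pays at least $(1-\eta)\max\{a,g^{I_n,I_{n+1}}_s\}$. Hence $D(\str(\beta),\beta)\ge\frac{1-\eta}{1+\eta}\E\,\Xi$.

Use $m$ fixed and $m-1$ mobile controls as before, now with equal weights. Whenever $n<\nu$, $t_{n+1}<T$ and $I_{n+1}\ne I_n$, the mobile control in $I_{n+1}$ moves to $I_n$ at time $t_{n+1}$. By symmetry this costs at most $(1+\eta)g^{I_n,I_{n+1}}_s$. The mobile controls suffer no running loss, and the fixed ones together lose at most $\eta a(\nu+1)$. Including the initial moves,
\[
(2m-1)D^*(\beta)\le(1+\eta)\E\,\Xi+2m\,\E\|g_s\|.
\]
Choose $\eta$ so small that $\zeta=\frac{1-\eta}{1+\eta}-\frac{c(1+\eta)}{2m-1}$ is positive. Then
\[
R^i_s(c;\env)\ge\zeta\eta\,\E[a\nu]-2m\,\E\|g_s\|,
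\]
which tends to infinity with $N$.
\end{proof}

\subsection{Costs driven by a diffusion}

Let $X$ solve a stochastic differential equation driven by $B$, with continuous coefficients that are uniformly Lipschitz in space, and let $\mathrm{L}^X$ be its generator. In this setting $\kappa(g)$ can be bounded through a differential inequality.

\begin{corollary}
Let $g^{i,k}_t=\bar g^{i,k}(t,X_t)$ be symmetric costs in $\mathcal{S}^2_c$ satisfying Assumption~\ref{ass}. Suppose that each $\bar g^{i,k}$ is of class $C^{1,2}$, with $(\partial_t+\mathrm{L}^X)\bar g^{i,k}\le r\bar g^{i,k}$ for a constant $r\ge0$. Then $c^*(g)\le200m^5e^{rT}$, and for all $(s,i)$ and $\env$,
\[
R^i_s\bigl(m+(m-1)e^{rT};\env\bigr)\le A_me^{rT}\,\E\|g_s\|.
\]
\end{corollary}

\begin{proof}
By It\^o's formula, $e^{-rt}g^{i,k}_t$ is a non-negative local supermartingale, and hence a supermartingale. So $\kappa(g)\le e^{rT}$, and the two theorems apply.
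\end{proof}

For example, suppose a switch between $i$ and $k$ costs $P^i_t+P^k_t$, where the $P^i$ are geometric Brownian motions with growth rates at most $r$. The factors in the corollary then depend on neither the volatilities nor the correlations.

Boundedness and smoothness of the costs are not enough. For $m=2$ and $g^{1,2}_t=g^{2,1}_t=\exp(-(B^1_t)^2)$, and for $0<t<T$,
\[
\frac{\E[g^{1,2}_T|\F_t]}{g^{1,2}_t}=\frac1{\sqrt{1+2(T-t)}}\exp\Bigl(\frac{2(T-t)}{1+2(T-t)}(B^1_t)^2\Bigr)
\]
is an unbounded random variable. Thus $\kappa(g)=\infty$, and by Theorem~\ref{thm:criterion} the price of non-anticipativity is infinite.

\end{document}
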